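# Learning Many-Stage Dynamic Treatment Regimes with Polynomially Many Patients: Simultaneous Maximization in Adaptive Trials under Small Noise and Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chronic and critical care involve long sequences of treatment decisions, but the general guarantees for model-free estimation of dynamic treatment regimes deteriorate exponentially in the number of stages $K$. Laha, Sonabend-W, Mukherjee and Cai asked whether maximizing the value over all stages simultaneously avoids this under a small noise condition. We answer the question for binary treatments and bounded outcomes. If the randomization probabilities are fixed in advance, the answer is no, for every method. If they can be updated between cohorts of patients, the answer is yes under three conditions: the class searched contains the optimal regime, Tsybakov's condition holds with some exponent $\alpha>0$ and no ties, and the tailoring variables satisfy a one-step coverage condition. No outcome model, Markov property or mixing is assumed.

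For classes of log-cardinality $O(K)$, treatment effects on the scale $1/K$ and a bounded coverage constant, the smallest trial with $R$ cohorts that guarantees expected regret at most $1/8$ has size $n^*$ with
$$\log n^*\asymp \log K+\frac KR+\frac{\log(1+\alpha K)}{\alpha}.$$
With $K+1$ cohorts, $n^*=K^{2/\alpha+O(1)}$. In contrast, one backward pass of stagewise maximization needs exponentially many patients for every $\alpha<1$, even in an adaptive trial. If the noise condition also holds under the optimal regime, simultaneous maximization attains the fast rates of binary classification with constants polynomial in $K$. Our results concern sample size, not computation.

## 1 Introduction

Intensive care records and mobile health studies follow each patient through dozens or hundreds of treatment decisions. A dynamic treatment regime (DTR) is a sequence of rules that selects each treatment from the information available at that time. Direct search methods estimate the optimal DTR by maximizing an inverse probability weighted estimate of the value over a class of regimes. They require a good class of rules, but no model for the outcome or for the course of the disease.

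Direct search comes in two forms, both studied by Zhao et al. (2015). The stagewise form learns the last rule, freezes it, and moves backward. The simultaneous form optimizes all the rules together. Laha et al. (2024) developed the simultaneous form with smooth Fisher consistent surrogates, in a method called DTRESLO. For two stages and negligible optimization error, they obtained the regret rate $n^{-(1+\alpha)/(2+\alpha+p/\beta)}$ up to logarithms. Here $\alpha$ is the exponent in the small noise condition of Tsybakov (2004), $\beta$ is a smoothness index, and $p$ is the dimension. Laha et al. (2025) extended the approach to any fixed number of stages and treatments.

These results treat the number of stages $K$ as a constant. In a balanced sequentially randomized trial, only a fraction $2^{-K}$ of the patients follow a given regime. Moreover, an error at a late stage changes the problem faced at every earlier stage. The bounds for Q-learning (Murphy, 2005) and stagewise direct search (Zhao et al., 2015) are accordingly exponential in $K$. In their discussion, Laha et al. (2024) asked whether simultaneous maximization escapes exponential error accumulation when noise conditions hold. The answer determines whether a good class of rules can substitute for a model when the horizon is long.

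### 1.1 Main contributions

**Obstacles.** With randomization probabilities fixed in advance, every method needs exponentially many patients, even when all treatment effects are bounded away from zero (Theorem 1). Adaptive randomization does not suffice for the stagewise method, which remains exponential for each $\alpha<1$ (Theorem 2).

**A polynomial guarantee.** We construct a trial with $K+1$ cohorts in which every interim analysis is a simultaneous maximization. Suppose that the class contains or closely approximates the optimal regime, that the noise condition holds without ties, and that the tailoring variables satisfy one-step coverage. Then, after a number of patients polynomial in $K$, the regret is of order $\sqrt{\log(K|\Pi|)/n}$ plus the approximation error, where $\Pi$ is the class searched (Theorem 3). This holds for every $\alpha>0$.

**The dependence on the horizon.** For classes of log-cardinality $O(K)$, effect scale $1/K$ and bounded coverage constant, we determine the logarithm of the minimax trial size up to a constant factor (Corollary 1). The result is uniform in $K$, $\alpha$ and the number of cohorts. For fixed $\alpha$, order $K/\log K$ cohorts are necessary and sufficient for a polynomial trial size. With $K+1$ cohorts, the degree of the polynomial lies between $2/\alpha+2$ and $2/\alpha+8$.

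**Fast rates.** If the noise condition also holds under the optimal regime, we obtain fast rates with constants polynomial in $K$ (Theorem 4). These include $n^{-(1+\alpha)/(2+\alpha+p/\beta)}$ for Hölder smooth rules of $p$ tailoring variables, and $1/n$ for finite classes under strong separation.

Section 2 gives the setting and Section 3 the negative results. Section 4 describes the trial and Section 5 bounds its regret. Sections 6 and 7 discuss related work and limitations. The remaining proofs are in the Supplement at the end.

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and set $\operatorname{sign}(0)=1$. The average over the cohort under discussion is $\widehat{\mathbb P}$. For two stage-$t$ rules, $\{d\ne d'\}$ is the event that they recommend different treatments. For $\alpha\in(0,\infty]$, we put $\rho=\alpha/(1+\alpha)$, and expressions at $\alpha=\infty$ are read as limits. The constants $c,c'$ may change from line to line.

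## 2 Mathematical formalism

### 2.1 Regimes and trials

Let $K\ge2$. A patient's record is $(O_1,A_1,\dots,O_K,A_K,Y)$. The covariates $O_t$ take values in standard Borel spaces and include any intermediate outcomes. The treatments are $A_t\in\{\pm1\}$, and the total outcome is $Y\in[0,1]$. The history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$.

A *model* specifies the law of $O_1$, of each $O_{t+1}$ given $(H_t,A_t)$, and of $Y$ given $(H_K,A_K)$. Together with assignment probabilities $\pi_t(\cdot\mid H_t)$, it determines a law $\mathbb P_\pi$. We reserve $\mathbb P$ and $\mathbb E$ for assignment by independent fair coins. Every $\mathbb P_\pi$ is absolutely continuous with respect to $\mathbb P$.

A regime $d=(d_1,\dots,d_K)$ has value $V(d)=\mathbb E_dY$. Define
$$Q_K=\mathbb E[Y\mid H_K,A_K],\qquad Q_t=\mathbb E\big[\max_aQ_{t+1}(H_{t+1},a)\mid H_t,A_t\big].$$
The conditional treatment effects are $\mathcal T_t=Q_t(H_t,1)-Q_t(H_t,-1)$. The optimal regime is $d_t^*=\operatorname{sign}(\mathcal T_t)$, and the regret of $d$ is $V(d^*)-V(d)$.

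Let $\mathbb P_{t,d}$ be the law obtained by tossing fair coins before stage $t$ and following $d$ from stage $t$ on. Put $V_t(d)=\mathbb E_{t,d}Y$, so that $V_1=V$. Telescoping the definition of $Q_s$ gives the standard identity (Kakade and Langford, 2002; Murphy, 2005)
$$V_t(d^*)-V_t(d)=\sum_{s=t}^K\mathbb E_{t,d}\big[|\mathcal T_s|\,1\{d_s\ne d_s^*\}\big].\tag{1}$$

A *trial with $R$ cohorts* divides $n$ independent patients into $R$ groups of prespecified sizes. The assignment probabilities for each cohort may depend on all data from earlier cohorts. The trial ends by reporting a regime $\widehat d$. The case $R=1$ is a design fixed in advance, and $R=n$ is a fully adaptive design.

We search a finite class $\Pi=\Pi_1\times\dots\times\Pi_K$. Infinite classes are handled through nets, as in Corollary 2. We say that $\Pi$ has *approximation error at most $a$* if some $d^\circ\in\Pi$ satisfies
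$$\max_{t\in[K]}\{V_t(d^*)-V_t(d^\circ)\}\le a.$$
If $d^*\in\Pi$, we may take $a=0$.

### 2.2 Assumptions

**Assumption A (small noise).** There are $\alpha\in(0,\infty]$ and $\gamma\in(0,1]$ such that
$$\mathbb P(|\mathcal T_t|<u)\le (u/\gamma)^\alpha\qquad\text{for all }u>0,\ t\in[K].$$
For $\alpha=\infty$, this means $|\mathcal T_t|\ge\gamma$ almost surely, which is called *strong separation*.

Unlike the version in Laha et al. (2024), Assumption A excludes ties $\mathcal T_t=0$. Our benchmark is $\gamma\asymp1/K$. When $Y$ averages $K$ bounded stagewise outcomes, this corresponds to effects of constant size on the scale of a single stage.

For an event $F\in\sigma(H_t)$, put
$$\overline{\mathbb P}_t(F)=\operatorname*{ess\,sup}\ \mathbb P(F\mid H_{t-1},A_{t-1}),\qquad \overline{\mathbb P}_1(F)=\mathbb P(F).$$

**Assumption B (one-step coverage).** The rules in $\Pi_t$ depend on $H_t$ through tailoring variables $Z_t=z_t(H_t)$. There is $C\ge1$ such that $\overline{\mathbb P}_t(F)\le C\,\mathbb P(F)$ for all $F\in\sigma(Z_t)$ and all $t$.

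For example, this holds if the conditional density of $Z_t\in[0,1]^p$ given the past lies between two positive constants. It restricts only the tailoring variables. The outcome and the sizes of the treatment effects may depend arbitrarily on the entire history. Section 5.2 gives an alternative condition that allows the rules themselves to use continuous baseline covariates and other features of the past.

## 3 Obstacles to a polynomial sample size

All results in this section use one small class, $\Pi^{\rm bin}$. Here $Z_t=O_t\in\{0,1\}$, and $\Pi_t$ consists of the four maps from $\{0,1\}$ to $\{\pm1\}$. Call a model *$\alpha$-regular* if $d^*\in\Pi^{\rm bin}$, Assumption B holds with $C=1$, and the inequality in Assumption A holds with $\gamma=1/(4K)$ under every $\mathbb P_\pi$.

### 3.1 Lower bounds for all methods

**Theorem 1.** Consider any trial with $n\ge1$ patients and $R$ cohorts. In each of the following cases, its expected regret exceeds $1/8$ on some $\alpha$-regular model.

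(a) $\alpha=\infty$ and $n\le2^{\lfloor K/(2R+2)\rfloor-2}$.

(b) $\alpha<\infty$ and $n\le\frac1{16}\min\{Kq^{-1-2/\alpha},\,e^{qK/2}\}$ for some $q\in(0,1]$.

An $\infty$-regular model is $\alpha$-regular for every $\alpha$. Thus (a) with $R=1$ answers the question of Laha et al. negatively for fixed designs. Part (b) applies to fully adaptive trials. Its idea is that a few small treatment effects along each trajectory can conceal a large joint effect.

### 3.2 Stagewise maximization

In an adaptive trial, the stagewise method need not discard patients whose later treatments differ from the estimated rules. For $t=K,\dots,1$, enroll $n$ new patients. Assign their first $t$ treatments by fair coins and the rest by $\widehat d_{t+1},\dots,\widehat d_K$. Then choose
$$\widehat d_t\in\operatorname*{argmax}_{d\in\Pi_t}\widehat{\mathbb P}\big[Y1\{A_t=d(H_t)\}\big].\tag{2}$$
This is the adaptive counterpart of backward outcome weighted learning. It is also a sample version of the policy search algorithm of Bagnell et al. (2003).

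**Theorem 2.** Fix $\alpha\in(0,1)$. For all sufficiently large $K$ and all $1\le n\le2^{\alpha(1-\alpha)K/2}$, there is an $\alpha$-regular model on which procedure (2) has regret at least $1/8$ with probability at least $1/5$.

### 3.3 Ties and marginal coverage

Neither of two natural relaxations of our assumptions permits a polynomial guarantee.

**Proposition 1.** Consider any trial with $n$ patients.

(a) There is a model with $|\mathcal T_t|\in\{0,1\}$ and $C=1$, in which a member of $\Pi^{\rm bin}$ is optimal at every history, and the expected regret is at least $1-(n+1)2^{-K}$.

(b) Let $\ell=\lfloor\sqrt K\rfloor$. There is a model with $d^*\in\Pi^{\rm bin}$ and $|\mathcal T_t|\ge1/(4K)$, in which the covariates have the same law under every regime, and the expected regret is at least $\frac12\{1-(n+1)(\ell+2)2^{-\ell}\}$.

Thus ties cannot be allowed without restriction. Nor can the conditional probability in Assumption B be replaced by the marginal probability under each regime.

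## 4 Main methodology

### 4.1 The trial

Fix a block length $m\in[K]$, a parameter $\lambda\in[1,K]$ and an error probability $\delta\in(0,1)$. The basic choice is $m=\lambda=1$. Set
$$x=\log\frac{8K|\Pi|}{\delta},\qquad \varepsilon=\frac{\gamma\rho}{102\,CK^2}\Big(\frac{\lambda}{CK}\Big)^{1/\alpha},\qquad v=2^me^{\lambda+3},\qquad N=\Big\lceil\frac{9vx}{\varepsilon^2}\Big\rceil.\tag{3}$$
For a cohort assigned according to $\pi$, define
$$W_t(d)=\prod_{s=t}^K\frac{1\{A_s=d_s(H_s)\}}{\pi_s(A_s\mid H_s)},\qquad \widehat V_t(d)=\widehat{\mathbb P}\big[Y\min\{W_t(d),B\}\big].$$
Apart from the clipping at level $B$, this is the simultaneous objective that DTRESLO smooths.

Split $[K]$ into $\lceil K/m\rceil$ consecutive blocks of at most $m$ stages, and process them from last to first. For each processed stage $s$, we store a set $S_s\subseteq\Pi_s$ of retained rules and assignment probabilities $\pi_s$. A block ending at stage $t'$ is processed as follows.

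1. **Enroll.** Treat $N$ new patients, using fair coins through stage $t'$ and the stored $\pi_s$ for $s>t'$. Set $B=\sqrt{vN/x}$.

2. **Maximize simultaneously.** For each $t$ in the block, let
$$\mathcal G_t=\Pi_t\times\dots\times\Pi_{t'}\times S_{t'+1}\times\dots\times S_K,$$
$$S_t=\Big\{d_t:\ d\in\mathcal G_t,\ \widehat V_t(d)\ge\max_{\mathcal G_t}\widehat V_t-3\varepsilon\Big\}.$$

3. **Find an equipoise set.** For each $t$ in the block, choose an *anchor* $b_t\in S_t$ and start with $\mathcal E_t=\varnothing$. While some $d\in S_t$ satisfies
$$\widehat{\mathbb P}\big(\{d\ne b_t\}\setminus\mathcal E_t\big)>\frac1{4CK^2},$$
add $\{d\ne b_t\}$ to $\mathcal E_t$.

4. **Update the randomization.** On $\mathcal E_t$, let $\pi_t$ be a fair coin. Elsewhere, let it follow $b_t$ with probability $1-1/K$.

These cohorts use $n_0=\lceil K/m\rceil N$ patients. A final cohort of $n-n_0$ patients follows the stored $\pi_1,\dots,\pi_K$. We report a maximizer $\widehat d$ of $\widehat V_1$ over $S_1\times\dots\times S_K$, computed from this cohort with $B=\sqrt{e^{\lambda+3}(n-n_0)/x}$.

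### 4.2 Decomposition of errors

Procedure (2) targets the best rule against an estimated continuation, so later errors become bias at earlier stages. In Step 2, the continuation is optimized again over a set that still contains $d^\circ$. Errors in the anchors affect only the randomization probabilities, and therefore only the second moment of the weights. As long as that moment stays bounded, the accuracy is the same at every stage.

**Lemma 1.** Suppose $a\le\varepsilon$, $(d_t^\circ,\dots,d_K^\circ)\in\mathcal G_t$, and $|\widehat V_t-V_t|\le\varepsilon$ on $\mathcal G_t$. Then $d_t^\circ\in S_t$, and
$$\mathbb E\big[|\mathcal T_t|1\{d\ne d_t^*\}\big]\le6\varepsilon\qquad\text{for all }d\in S_t.\tag{4}$$

*Proof.* We have $\widehat V_t(d^\circ)\ge V_t(d^*)-2\varepsilon\ge\max_{\mathcal G_t}\widehat V_t-3\varepsilon$, so $d_t^\circ$ is retained. Any $d\in\mathcal G_t$ within $3\varepsilon$ of the empirical maximum satisfies
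$$V_t(d)\ge\widehat V_t(d^\circ)-4\varepsilon\ge V_t(d^*)-6\varepsilon.$$
Now keep only the term $s=t$ in (1), in which $H_t$ has its law under $\mathbb P$. ∎

Assumption A turns (4) into a small probability of disagreement. Assumption B keeps that probability small after every past. This bounds the second moment in the next cohort and closes the induction.

## 5 Regret bounds

### 5.1 Dependence on the number of stages

**Theorem 3.** Suppose Assumptions A and B hold and $\Pi$ has approximation error at most $a\le\varepsilon$. If $n\ge2n_0$, then with probability at least $1-\delta$ the trial of Section 4.1 satisfies
$$V(d^*)-V(\widehat d)\le a+40\sqrt{\frac{e^\lambda x}{n}}.$$
The trial has $\lceil K/m\rceil+1$ cohorts, and for an absolute constant $c$,
$$n_0\le c\,2^me^\lambda\,\frac{C^2K^5x}{(\gamma\rho)^2}\Big(\frac{CK}{\lambda}\Big)^{2/\alpha}.\tag{5}$$

To compare this with Theorem 1, fix $C_0\ge2$. Consider classes with $\log|\Pi|\le C_0K$, and models with $d^*\in\Pi$ that satisfy Assumption A with $\gamma=1/(4K)$ and Assumption B with $C=C_0$. Let $n^*(K,\alpha,R)$ be the least $n\ge1$ such that every such class admits a trial, with $n$ patients and at most $R$ cohorts, whose expected regret is at most $1/8$ on all such models.

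**Corollary 1.** There are $K_0,c,c'>0$, depending only on $C_0$, such that for all $K\ge K_0$, $\alpha\in(0,\infty]$ and $R\ge1$,
$$c\le\frac{\log n^*(K,\alpha,R)}{\log K+K/R+\alpha^{-1}\log(1+\alpha K)}\le c'.$$
Moreover, for fixed $\alpha<\infty$ and $R\ge K+1$, as $K\to\infty$,
$$K^{2/\alpha+2-o(1)}\le n^*(K,\alpha,R)\le K^{2/\alpha+8+o(1)}.$$

The last term in the denominator tends to $K$ as $\alpha\to0$, which recovers the exponential barrier in the absence of a noise condition.

### 5.2 Fast rates

For a polynomial bound with an unspecified degree, coverage is needed only on the sets where individual rules are wrong.

**Assumption B′.** There are $C\ge1$ and $\kappa\in(0,1]$ such that $\overline{\mathbb P}_t(d\ne d_t^*)\le C\,\mathbb P(d\ne d_t^*)^\kappa$ for all $t$ and all $d\in\Pi_t$.

Assumption B implies B′ with $\kappa=1$ when $d_t^*$ is a function of $Z_t$.

**Example (linear rules of the whole history).** Let $J_t=J_t(H_t)$ lie in the Euclidean unit ball, and let $d_t^*=\operatorname{sign}(w_t^\top J_t)$ for a unit vector $w_t$. Suppose that $w_t^\top J_t$ has conditional density at most $c_1$ given the past. Suppose also that, under $\mathbb P$, the direction of $J_t$ has density at least $c_2$ relative to the uniform law on the sphere. A linear rule at angle $\omega$ from $w_t$ errs only when $|w_t^\top J_t|\le\omega$, and it errs with $\mathbb P$-probability at least $c_2\omega/\pi$. Hence B′ holds with $\kappa=1$ and $C=\max(1,2\pi c_1/c_2)$.

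**Theorem 4.** Suppose Assumption B′ holds, the inequality in Assumption A holds under both $\mathbb P$ and $\mathbb P_{d^*}$, and $\Pi$ has approximation error at most a known $a$. Run the trial of Section 4.1 with $m=1$, empty equipoise sets, and the tuning given in Supplement C. With probability at least $1-\delta$,
$$V(d^*)-V(\widehat d)\le\Big(\frac{2CK}{\gamma}\Big)^{c}\Big\{a+\Big(\frac xn\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\},$$
where $c$ depends only on $\alpha$ and $\kappa$.

Under strong separation with $d^*\in\Pi$, the regret is thus at most $x/n$ times a polynomial in $CK/\gamma$.

**Corollary 2.** Let $Z_t\in[0,1]^p$ satisfy Assumption B, and let the noise condition of Theorem 4 hold with $\alpha<\infty$. Suppose that $d_t^*=\operatorname{sign}f_t(Z_t)$ and $|\mathcal T_t|\le|f_t(Z_t)|$, where each $f_t$ lies in a given Hölder ball of smoothness $\beta$. Then a trial with at most $K+1$ cohorts achieves, with probability at least $1-\delta$,
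$$V(d^*)-V(\widehat d)\le(2CK/\gamma)^c\,\log(e/\delta)\;n^{-\frac{1+\alpha}{2+\alpha+p/\beta}}.$$
Here $c$ depends only on $\alpha,\beta,p$ and the radius of the ball.

Laha et al. (2024) place smoothness on $\eta_t=Q_t(H_t,1)/\{Q_t(H_t,1)+Q_t(H_t,-1)\}$. If $\eta_t$ is a Hölder function of $Z_t$, the corollary applies with $f_t=4(\eta_t-1/2)$. The exponent of $n$ is then their two-stage exponent, which is also the minimax exponent for binary classification under the mild density assumption (Audibert and Tsybakov, 2007).

## 6 Connection to related literature

**Direct search.** The bound of order $\sqrt{2^K\log|\Pi|/n}$ for fair-coin designs goes back to Kearns et al. (1999). Zhao et al. (2015) and Laha et al. (2024, 2025) analyze fixed designs, and Theorem 1(a) shows that no sharper analysis in that setting can give a polynomial guarantee. Sequentially randomized trials with adaptive probabilities were proposed by Cheung et al. (2015), with updates based on Q-learning.

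**Policy search.** The backward order of our cohorts comes from Bagnell et al. (2003). Polynomial guarantees for their algorithm, and for that of Kakade and Langford (2002), rest on *completeness*: the class must approximate the best rule against estimated continuations, and not only against the optimal one. Krishnamurthy et al. (2025) show that both algorithms can fail without completeness, and they give lower bounds for policy learning under several forms of access to the environment. Theorem 2 shows that the failure of the stagewise algorithm persists under Tsybakov's condition with $\alpha<1$. Theorem 3 shows that this condition can nevertheless replace completeness if the maximization is simultaneous.

The closest positive result that we know is due to Mou et al. (2020). They assume a uniform gap and a policy class of bounded eluder dimension, together with a simulator or deterministic dynamics. We allow arbitrarily small gaps and stochastic, non-Markov dynamics without a simulator, at the price of a coverage assumption. Assumption B is the analogue, for tailoring variables, of the one-step concentrability condition of Munos (2003).

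**Noise conditions and long horizons.** Qian and Murphy (2011), Farahmand (2011) and Hu et al. (2021) use noise conditions to convert accurate Q-function estimates into faster regret rates. Here the condition keeps importance weights stable. Du et al. (2020) and Wang et al. (2021) show that a gap alone does not give efficient learning, in agreement with Proposition 1(b). Hu and Wager (2023) control long-horizon weights through mixing, which we do not assume.

**Techniques.** Retaining plausible rules and experimenting where they disagree are ideas from active learning and contextual bandits (Cohn et al., 1994; Dudík et al., 2011). Clipped weights were studied by Ionides (2008). The model in Theorem 1(a) is the LeadingOnes function read backward; see Badkobeh et al. (2014) for its role in parallel search. Proposition 1(a) is the standard combination lock (see Krishnamurthy et al., 2016).

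## 7 Discussion

Under small noise and coverage, a class containing the optimal regime suffices for learning over many stages, provided that the trial can adapt. Simultaneous maximization then has an exponential advantage over one stagewise pass when $\alpha<1$.

Several questions remain. Our trial uses the constants in the assumptions and searches finite classes exactly. We have not analyzed its implementation with smooth surrogates and gradient methods. The polynomial degree is determined only up to an additive gap of six, and our constants are too large to guide the size of an actual study. Finally, Theorem 2 concerns a single backward pass and leaves open the behavior of repeated passes.

## Supplement

### A. Three lemmas

**Lemma 2.** Under any law satisfying the inequality in Assumption A, every $F\in\sigma(H_t)$ satisfies $\mathbb E[|\mathcal T_t|1_F]\ge\gamma\rho\,\mathbb P(F)^{1/\rho}$.

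*Proof.* The case $\alpha=\infty$ is immediate. Otherwise,
$$\mathbb E[|\mathcal T_t|1_F]\ge\int_0^{\gamma\mathbb P(F)^{1/\alpha}}\{\mathbb P(F)-(u/\gamma)^\alpha\}\,du=\gamma\rho\,\mathbb P(F)^{1+1/\alpha}.\qquad∎$$

**Lemma 3.** Consider an i.i.d. sample of size $N$. Each statement below holds with probability at least $1-2e^{-x}$.

(a) If $|X|\le B$, then $|\widehat{\mathbb P}X-\mathbb EX|\le2\sqrt{x\,\mathbb EX^2/N}+Bx/N$.

(b) If $W\ge0$, $\mathbb EW^2\le v$ and $B=\sqrt{vN/x}$, then $|\widehat{\mathbb P}[Y\min(W,B)]-\mathbb E[YW]|\le3\sqrt{vx/N}$.

*Proof.* Let $|X|\le B\le L$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Chernoff's method gives
$$|\widehat{\mathbb P}X-\mathbb EX|\le\mathbb EX^2/L+Lx/N$$
with the stated probability. For (a), take $L=\max\{B,\sqrt{N\mathbb EX^2/x}\}$. For (b), take $X=Y\min(W,B)$ and $L=B$, and note that clipping changes the mean by at most $\mathbb E[W1\{W>B\}]\le v/B$. ∎

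Call stage $s$ *prepared* if $d_s^\circ\in S_s$ and
$$\overline{\mathbb P}_s(\mathcal E_s)\le\frac\lambda K,\qquad\overline{\mathbb P}_s(\{d\ne b_s\}\setminus\mathcal E_s)\le\frac1{K^2}\quad\text{for all }d\in S_s.\tag{6}$$

**Lemma 4.** Let $\lambda\ge0$ and $t\le t'+1$. Suppose that $\pi$ uses fair coins through stage $t'$, and the probabilities of Step 4 at all later stages, each of which is prepared. If $d_s\in S_s$ for $s>t'$, then
$$\mathbb E_\pi[YW_t(d)]=V_t(d),\qquad\mathbb E_\pi W_t(d)^2\le2^{t'-t+1}e^{\lambda+3}.$$

*Proof.* The weight $W_t(d)$ is the density of $\mathbb P_{t,d}$ relative to $\mathbb P_\pi$. This gives the first identity, and also
$$\mathbb E_\pi W_t(d)^2=\mathbb E_{t,d}\prod_{s\ge t}\frac1{\pi_s(d_s(H_s)\mid H_s)}.$$
Each factor with $s\le t'$ equals 2. Each later factor is a function of $H_s$ bounded by
$$\frac K{K-1}+1_{\mathcal E_s}+K\,1_{\{d_s\ne b_s\}\setminus\mathcal E_s}.$$
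By (6), its conditional mean given $(H_{s-1},A_{s-1})$ is at most $1+(\lambda+3)/K$. Condition successively, starting at $s=K$. ∎

### B. Proof of Theorem 3

We show by backward induction over blocks that all stages are prepared with high probability. Condition on the earlier cohorts, suppose all stages after $t'$ are prepared, and fix $t$ in the current block.

*Retained rules.* By Lemmas 3(b) and 4 and a union bound, $|\widehat V_t-V_t|\le\varepsilon$ on $\mathcal G_t$, except with probability $2|\Pi|e^{-x}=\delta/(4K)$. Lemma 1 then gives $d_t^\circ\in S_t$ and (4).

*Empirical probabilities.* Put
$$\eta=\frac1{4CK^2},\qquad q=\frac{\lambda}{CK},\qquad J=\lceil16\lambda K\rceil,$$
so that $J+1\le17\lambda K$. Consider all sets
$$F=\{d\ne b\}\setminus\bigcup_{i=1}^{J-1}\{d^{(i)}\ne b\},\qquad b,d,d^{(i)}\in\Pi_t.$$
There are at most $|\Pi|^{J+1}$ of them. Taking $d^{(i)}=b$ includes the shorter unions. In this cohort $H_t$ has its law under $\mathbb P$. By the multiplicative Chernoff bounds, each such $F$ satisfies
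$$\mathbb P(F)\le\eta/4\ \Rightarrow\ \widehat{\mathbb P}(F)\le\eta,\qquad\mathbb P(F)>4\eta\ \Rightarrow\ \widehat{\mathbb P}(F)>\eta,\tag{7}$$
except with probability $e^{-N\eta/3}$. Since $\varepsilon\le1/(102CK^2)$ and $\lambda\le K$, we have $N\eta/3\ge(J+1)x$. Hence (7) holds for all these sets, except with probability $\delta/(8K)$.

*The equipoise set.* After $j\le J$ additions in Step 3, the set $\mathcal E_t$ is contained in the union of $j+1$ sets $\{d\ne d_t^*\}$ with $d\in S_t$. By Lemma 2 and (4),
$$\gamma\rho\,\mathbb P(\mathcal E_t)^{1/\rho}\le6(J+1)\varepsilon\le102\lambda K\varepsilon=\gamma\rho\,q^{1/\rho}.$$
Thus $\mathbb P(\mathcal E_t)\le q$. By (7), each of the first $J$ additions increases $\mathbb P(\mathcal E_t)$ by more than $\eta/4$. As $J\eta/4\ge q$, the loop stops after fewer than $J$ additions.

At that point, (7) gives $\mathbb P(\{d\ne b_t\}\setminus\mathcal E_t)\le1/(CK^2)$ for every $d\in S_t$. All these sets belong to $\sigma(Z_t)$, so Assumption B yields (6). Summing the failure probabilities, all stages are prepared with probability at least $1-3\delta/8$.

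*The final cohort.* Apply Lemma 4 with $t=1$ and $t'=0$, and then Lemma 3(b). Since $n-n_0\ge n/2$, except with probability $\delta/(4K)$ we have
$$|\widehat V_1-V|\le3\sqrt{2e^{\lambda+3}x/n}\quad\text{on }S_1\times\dots\times S_K.$$
This set contains $d^\circ$, and $6\sqrt{2e^3}<40$, which proves the regret bound. The bound (5) follows from (3). ∎

### C. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Write $M=2CK/\gamma\ge4$ and $r=a+(x/n)^{(1+\alpha)/(2+\alpha)}$. Constants depend only on $\alpha$ and $\kappa$. We may assume that $r\le M^{-c_0}$ for a large constant $c_0$, since otherwise every regime satisfies the bound. Then $x/n\le r$ and $n\ge4K$.

*The first $K$ cohorts.* Use
$$N=\lfloor n/(2K)\rfloor,\qquad v=2e^3,\qquad\varepsilon=39\sqrt{Kr},\qquad\mathcal E_t=\varnothing.$$
These choices give $a\le\varepsilon$ and $3\sqrt{vx/N}\le\varepsilon$. Suppose the stages after $t$ are prepared with $\lambda=0$. By Lemmas 1, 3(b) and 4, except with probability $\delta/(4K)$, we have $d_t^\circ\in S_t$ and (4). Lemma 2 and Assumption B′ then give, for all $d\in S_t$,
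$$\overline{\mathbb P}_t(d\ne b_t)\le\zeta:=2C\{6\varepsilon/(\gamma\rho)\}^{\rho\kappa}.$$
Now $K\zeta\le M^cr^{\rho\kappa/2}$. For $c_0$ large enough,
$$K\zeta\le r^{\rho\kappa/4}\le1/K.\tag{8}$$
So stage $t$ is prepared, and the induction continues.

*Clipping in the final cohort.* Let $j=\lceil4/(\rho\kappa)\rceil$ and use $B=4K^{j-1}$. Write $W=W_1$, and fix $d\in S_1\times\dots\times S_K$. If $d$ differs from the anchors at fewer than $j$ stages of a trajectory, then $W(d)\le B$, because $(1-1/K)^{-K}\le4$. By successive conditioning and (8), the $\mathbb P_d$-probability of at least $j$ differences is at most $\binom Kj\zeta^j\le r$. Therefore
$$0\le V(d)-\mathbb E_\pi[Y\min\{W(d),B\}]\le r.\tag{9}$$

*Variance.* Let $\Delta(d)$ be the regret of $d$. Let $w_s$ be the $\mathbb P_{d^*}$-probability that $d$ first differs from $d^*$ at stage $s$, and put $w(d)=\sum_sw_s$. Up to the first difference, the two regimes generate the same law. By (1), Lemma 2 under $\mathbb P_{d^*}$, and Jensen's inequality,
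$$\Delta(d)\ge\gamma\rho\sum_sw_s^{1/\rho}\ge\gamma\rho K^{1-1/\rho}w(d)^{1/\rho}.$$
Thus $w(d)\le M^c\Delta(d)^\rho$. The weights $W(d)$ and $W(d^*)$ have mean one and are equal when both are nonzero, so $\mathbb E_\pi|W(d)-W(d^*)|=2w(d)$. Consequently,
$$X_d=Y\big[\min\{W(d),B\}-\min\{W(d^\circ),B\}\big]$$
satisfies $|X_d|\le B$ and
$$\mathbb E_\pi X_d^2\le2B\{w(d)+w(d^\circ)\}\le M^c\{\Delta(d)^\rho+a^\rho\}.$$

*Conclusion.* The final cohort has at least $n/2$ patients. Apply Lemma 3(a) to every $X_d$, with total failure probability at most $\delta/(4K)$. Let $\Delta=\Delta(\widehat d)$, and suppose $\Delta\ge a$, as there is otherwise nothing to prove. From $\widehat{\mathbb P}X_{\widehat d}\ge0$ and (9),
$$\Delta\le a+r+M^c\sqrt{\Delta^\rho x/n}+M^cx/n.$$
Hence $\Delta\le M^{c'}\{r+(x/n)^{1/(2-\rho)}\}$. Since $1/(2-\rho)=(1+\alpha)/(2+\alpha)$, the theorem follows. ∎

*Proof of Corollary 2.* A Hölder ball on $[0,1]^p$ has a uniform $u$-net of log-cardinality at most $cu^{-p/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\Pi_t$ consist of the signs of its elements, and let $d_t^\circ$ be the sign of an element within $u$ of $f_t$.

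On $\{d_t^\circ\ne d_t^*\}$ we have $|\mathcal T_t|\le u$. This event belongs to $\sigma(Z_t)$, so its probability under any assignment probabilities is at most $C(u/\gamma)^\alpha$. By (1), we may take $a=CK\gamma^{-\alpha}u^{1+\alpha}$. Assumption B′ holds with $\kappa=1$. Apply Theorem 4 with $u=n^{-1/(2+\alpha+p/\beta)}$, for which $x/n\le cK\log(e/\delta)\,u^{2+\alpha}$. ∎

### D. Proofs of the negative results

Throughout, $\gamma=1/(4K)$. Whenever a parameter $\theta\in\{\pm1\}^K$ appears, we draw it uniformly and bound the average regret.

*Proof of Theorem 1(a).* Let $O_t\equiv0$ and $Y=L/K$, where $L$ is the length of the longest common suffix of $(A_1,\dots,A_K)$ and $\theta$. Treatment $\theta_t$ is optimal at every stage-$t$ history, with $|\mathcal T_t|\ge1/K$. The model is $\infty$-regular, and $V(d^*)=1$.

Put $k=\lfloor K/(2R+2)\rfloor$, and regard the treatment sequence selected by $\widehat d$ as one extra patient in cohort $R+1$. Consider an auxiliary trial, with the same internal randomness, in which cohort $i$ reports $\min(L,ik)/K$. In that trial, the treatments of cohort $i$ depend on $\theta$ only through its last $(i-1)k$ coordinates. Each patient in cohort $i$ therefore has $L\ge ik$ with probability at most $2^{-k}$.

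If this happens for no patient, the two trials coincide and $V(\widehat d)<1/2$. The expected regret is thus at least $\frac12\{1-(n+1)2^{-k}\}\ge1/4$. ∎

*Proof of Theorem 1(b).* Let each $O_t$ be Bernoulli$(q)$, independently of the past. Let $G_\theta$ indicate that $A_t=\theta_t$ at every stage with $O_t=1$. Let $Y$ be Bernoulli with mean
$$\mu_\theta=\frac14+\gamma\sum_t\Big[1\{O_t=0,A_t=1\}+q^{1/\alpha}1\{O_t=1,A_t=\theta_t\}\Big]+\frac{G_\theta}4\in\Big[\frac14,\frac34\Big].$$
The optimal rule gives $+1$ when $O_t=0$ and $\theta_t$ when $O_t=1$. The effects in these two cases have size at least $\gamma$ and $\gamma q^{1/\alpha}$, respectively. The model is therefore $\alpha$-regular. Since $d^*$ maximizes every term, any regime $d$ has regret at least $(1-\mathbb E_dG_\theta)/4$.

Define a null model with the same covariates and mean
$$\mu_0=\frac14+\gamma\sum_t\Big[1\{O_t=0,A_t=1\}+\frac{q^{1/\alpha}O_t}2\Big].$$
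Then $\mu_\theta-\mu_0=\frac12\gamma q^{1/\alpha}\sum_tO_tA_t\theta_t+G_\theta/4$. For fixed covariates and treatments, the average over $\theta$ of its square is at most
$$\tfrac12\gamma^2q^{2/\alpha}\sum_tO_t+\tfrac18\,2^{-\sum_tO_t}.$$
The Kullback–Leibler divergence from Bernoulli$(\mu_0)$ to Bernoulli$(\mu_\theta)$ is at most $\frac{16}3(\mu_\theta-\mu_0)^2$. Under the null model, the trial is independent of $\theta$. By the chain rule, the average divergence between the laws of the entire trial is at most
$$n\Big\{\frac{q^{1+2/\alpha}}{6K}+\frac23e^{-qK/2}\Big\}\le\frac5{96}.$$

For every fixed $d$, the average of $\mathbb E_dG_\theta$ is $(1-q/2)^K\le e^{-qK/2}\le1/16$. By Pinsker's inequality, the average expectation of $\mathbb E_{\widehat d}\,G_\theta$ under the true model is at most $1/16+\sqrt{5/192}<1/4$. The average regret exceeds $3/16$. ∎

*Proof of Theorem 2.* We build a chain of decisions in which an error on a rare event reverses the apparent treatment effect on a much more common event.

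*Construction.* Let $q_j=2^{-\alpha^{-j}}$ for $j\ge0$, so that $q_0=1/2$ and $q_{j+1}^\alpha=q_j$. Let $J$ be the least $j$ such that $nq_j\gamma^2q_{j+1}^2\le1/40$. Put
$$w=\frac1{4(J+1)},\qquad\ell_j=\Big\lceil2\log_2\frac1{\gamma q_{j+1}}\Big\rceil.$$
If $J\ge1$, minimality gives $q_J^2\ge1/n$, and so $\alpha^{-J}\le\frac12\log_2n$. Thus $J=O(\log K)$, and for large $K$ we have $w\ge2\gamma$ and
$$\sum_{j=0}^J(\ell_j+1)\le\frac{2\alpha^{-J-1}}{1-\alpha}+O(\log^2K)\le\frac K2+O(\log^2K)\le K.$$
We can therefore choose stages $t_0<\dots<t_J=K$ such that each $t_j$ is immediately preceded by $\ell_j$ stages outside this list.

Let $X_j=O_{t_j}$ be Bernoulli$(q_j)$, independently of the past, and set all other covariates to zero. Let $I_j$ indicate that the $\ell_j$ stages preceding $t_j$ all receive $+1$. Set $\sigma_j=1$ for $j<J$, and let $\sigma_J\in\{\pm1\}$ be a parameter. Write $U_j=A_{t_j}$ and $G_j=I_jX_j1\{U_j=\sigma_j\}$. Let $Y$ be Bernoulli with mean
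$$\begin{aligned}\mu={}&\frac18+\gamma\sum_t1\{O_t=0,A_t=1\}+\gamma q_{J+1}X_J1\{U_J=\sigma_J\}+\frac{G_0}4\\&+w\sum_{j<J}X_j\Big[1\{U_j=1\}G_{j+1}+\frac{q_{j+1}}2\,1\{U_j=-1\}\Big].\end{aligned}$$
This lies in $[1/8,7/8]$.

*Regularity.* We check by backward induction that the optimal regime gives $+1$ when $O_t=0$, and $\sigma_j$ at stage $t_j$ when $X_j=1$. In the first case, choosing $+1$ increases $\mu$ by at least $\gamma$. When $X_J=1$, choosing $\sigma_J$ increases it by at least $\gamma q_{J+1}$. When $X_j=1$ with $j<J$, the optimal continuation gives $G_{j+1}$ mean $q_{j+1}$, so the effect is at least $wq_{j+1}/2\ge\gamma q_{j+1}$. Since $q_j=q_{j+1}^\alpha$, both models are $\alpha$-regular.

*The first error.* The rule $\widehat d_K$ is chosen from one cohort assigned by fair coins. The means of the two models differ by at most $X_J(\gamma q_{J+1}+I_J/4)$. The divergence between the two laws of this cohort is therefore at most
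$$\frac{64}7\cdot2nq_J\Big(\gamma^2q_{J+1}^2+\frac{2^{-\ell_J}}{16}\Big)\le20nq_J\gamma^2q_{J+1}^2\le\frac12.$$
By Pinsker's inequality, in one of the two models $\widehat d_K(1)\ne\sigma_J$ with probability at least $1/4$. Fix that model.

*Propagation.* Let $j<J$, condition on the cohorts for stages after $t_j$, and suppose $\widehat d_{t_{j+1}}(1)\ne\sigma_{j+1}$. In the cohort for stage $t_j$, we have $G_{j+1}=0$, and $I_j$ has mean $2^{-\ell_j}\le wq_{j+1}$. The variable $YU_jX_j$ has second moment at most $q_j$ and mean at most
$$\frac{q_j}2\Big(\frac{2^{-\ell_j}}4-\frac{wq_{j+1}}2\Big)\le-\frac{wq_jq_{j+1}}8.$$
Procedure (2) can choose $\widehat d_{t_j}(1)=1$ only if $\widehat{\mathbb P}[YU_jX_j]\ge0$. By Chebyshev's inequality and the minimality of $J$, this has probability at most
$$\frac{64}{nw^2q_jq_{j+1}^2}\le\frac{2560(J+1)^2}{K^2}.$$
Summing over $j<J$, we obtain $\widehat d_{t_0}(1)\ne\sigma_0$ with probability at least $1/4-o(1)\ge1/5$.

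On this event, modify $\widehat d$ so that it gives $+1$ whenever $O_t=0$. This cannot lower its value. The modified regime has $I_0=1$, so it errs at stage $t_0$ with probability $q_0=1/2$, at an effect of size at least $1/4$. By (1), its regret is at least $1/8$, and hence so is that of $\widehat d$. ∎

*Proof of Proposition 1.* (a) Take $O_t\equiv0$ and $Y=1\{(A_1,\dots,A_K)=\theta\}$. Couple the trial with one in which $Y\equiv0$. In the latter, each patient and the reported regime use the sequence $\theta$ with probability $2^{-K}$. If none does, the trials coincide and the regret is one.

(b) Divide the first $\ell^2$ stages into $\ell$ blocks of length $\ell$. Let $\Lambda\in[\ell]$ be unaffected by treatment, with $\mathbb P(\Lambda\ge j)=2^{1-j}$. Set $O_t=1\{\Lambda\ge j\}$ in block $j$, and $O_t=0$ after the last block. Let $N_j$ count the stages in block $j$ with $A_t=\theta_t$, and let $G_j=1\{\Lambda\ge j,N_j=\ell\}$. Take
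$$Y=\gamma\sum_t1\{O_t=0,A_t=1\}+2\gamma\sum_{j<\ell}N_jG_{j+1}+\gamma N_\ell1\{\Lambda=\ell\}+\frac{G_1}2\in[0,1].$$
Giving $+1$ when $O_t=0$ and $\theta_t$ when $O_t=1$ maximizes every term. All effects have size at least $\gamma$, since $\mathbb P(\Lambda\ge j+1\mid\Lambda\ge j)=1/2$ for $j<\ell$.

Couple the trial with one in which $Y$ is only the first sum. In that trial, a patient has $\Lambda=\ell$ or some $N_j=\ell$ with probability at most $(\ell+2)2^{-\ell}$. The reported regime matches $\theta$ on the first block with probability $2^{-\ell}$. Outside these events, the trials coincide and the regret is at least $1/2$. ∎

### E. Proof of Corollary 1

*Upper bounds.* Take $\delta=1/16$, so that $x=O(K)$. Suppose first that $R=1$ or $\alpha K<1$. Use one fair-coin cohort and maximize the clipped value over $\Pi$. Here $\mathbb EW_1(d)^2=2^K$, so Lemma 3(b) gives $\log n^*=O(K)$. This suffices, because $\alpha^{-1}\log(1+\alpha K)\ge K\log2$ when $\alpha K<1$.

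Otherwise, apply Theorem 3 with $m=\lceil K/(R-1)\rceil$, $\lambda=\max(1,1/\alpha)$ and $n=2n_0$. There are at most $R$ cohorts. By (3), the regret bound is below $1/16$, so the expected regret is at most $1/8$. Since $\rho\ge1/(2K)$, (5) gives
$$\log n^*\le c\{\log K+K/R+\lambda+\alpha^{-1}\log(C_0K/\lambda)\}.$$
The last two terms are $O(\alpha^{-1}\log(1+\alpha K))$ if $1/K\le\alpha\le1$, and $O(\log K)$ if $\alpha>1$. For fixed $\alpha$ and $R\ge K+1$, the choice $m=\lambda=1$ gives $n^*=O(K^{2/\alpha+8})$.

*Lower bounds.* Theorem 1(a) gives $\log_2n^*\ge K/(4R)-3$. A trial with $n$ patients has at most $n$ nonempty cohorts, so the same theorem gives $n^*\ge\sqrt K$ for large $K$.

For finite $\alpha$, put $y=\alpha K$ and $q=y^{-1}\log(1+y)$. Then $q\le(1+y)^{-1/2}$, and Theorem 1(b) gives
$$n^*>\tfrac1{16}(1+\alpha K)^{1/(2\alpha)}.$$
These three bounds prove the first claim. For fixed $\alpha$, the choice $q=(4+4/\alpha)K^{-1}\log K$ in Theorem 1(b) gives $n^*\ge K^{2/\alpha+2-o(1)}$. ∎
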